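# Limits of Distance-Based Dimension Reduction for Fréchet Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression problems with distributions as responses are now common, and sufficient dimension reduction (SDR) for them usually relies on the pairwise distances between the responses. For univariate distributions, the ensemble method of Zhang, Xue and Li (2024) retains the convergence rate of classical SDR. We ask how far this approach extends to distributions on $\mathbb R^r$. We consider a single-index model with $p\ge2$ standard normal predictors, in which the covariance between the predictor and the mean of the response distribution has norm at least $\delta$. Fix $r\ge2$ and let $\delta$ be small. For responses on the unit cube, every estimator that sees them only through their exact pairwise 2-Wasserstein distances needs $\exp(c\delta^{-(r-1)})$ observations in the worst case, and $p\exp(C\delta^{-r})$ observations suffice. If only the second moments of the responses are bounded, no such estimator has a smaller worst-case risk than a random guess, at any sample size. In contrast, $O(pr/\delta^2)$ observations suffice in both settings when $r=1$ or when the sliced Wasserstein distance is used. The main tool is an explicit, exponentially large family of distributions in which a shift of the mean leaves all but an exponentially small fraction of the distances exactly unchanged.

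## 1 Introduction

Many modern data sets record a whole distribution for each subject, such as an age-at-death curve, an image, or a cloud of multivariate measurements. Petersen and Müller (2019) formulated regression for such responses by regarding them as points in a metric space. When there are many predictors, one first looks for a few linear combinations that carry all the information about the response. This is the goal of sufficient dimension reduction (SDR; Li 1991). For a predictor $X\in\mathbb R^p$ and a response $Y$, the target is the central subspace, the smallest subspace $\mathcal S$ such that $Y\perp\!\!\!\perp X\mid P_{\mathcal S}X$.

Ying and Yu (2022) estimated this subspace by an inverse regression weighted with the distances $d(Y_i,Y_j)$. Zhang, Xue and Li (2024) gave a general scheme, which applies a classical SDR method to each transformed response $\kappa(Y,Y_j)$ and averages the resulting candidate matrices. Here $\kappa$ is a universal kernel, in practice a Gaussian or Laplacian function of the distance. They proved that, under mild conditions, this ensemble converges as fast as the classical method. Their leading example is the Wasserstein space of univariate distributions, which embeds isometrically in a Hilbert space.

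For multivariate distributions there is no such embedding (Peyré and Cuturi 2019, Section 8.3). Andoni, Naor and Neiman (2018) showed that, from dimension three, even a coarse embedding is impossible. Statistical work has responded in two ways. Zhang, Li and Xue (2024) replaced the metric by the sliced Wasserstein distance. Tan, Li and Xue (2026) kept the metric and built independence tests on a distance profile embedding. Soale et al. (2024) also found, for several types of response, that the choice of metric affects the accuracy of Fréchet SDR.

The failure of an embedding does not show that the distances lack information, since a better estimator might still extract it. Minimax lower bounds for classical SDR (Lin et al. 2021; Huang, Tian and Lin 2023) do not address this point, because they allow full access to the responses. Nor do identification results for general metric spaces, such as the example of Davies (1971) of two measures that agree on all balls, or the theorem of Gromov (1999) that an infinite random distance matrix determines a metric measure space.

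In this paper we bound the information in the entire distance matrix of a finite sample. We assume a signal of the simplest kind: the mean of the distribution $Y$ has covariance of norm at least $\delta$ with $X$. For a single-index model with $p\ge2$ standard normal predictors and small $\delta$, the sample size needed to estimate the central subspace from exact pairwise distances is as follows.

| Distance | Responses on $[0,1]^r$ | Responses with bounded second moment |
|---|---|---|
| Wasserstein, $r=1$ | $O(p/\delta^2)$ | $O(p/\delta^2)$ |
| Sliced Wasserstein, any $r$ | $O(pr/\delta^2)$ | $O(pr/\delta^2)$ |
| Wasserstein, $r\ge2$ | between $e^{c_r\delta^{-(r-1)}}$ and $p\,e^{C_r\delta^{-r}}$ | $\infty$ |

The lower bounds in the last row are our contribution. They apply to every radial kernel, every bandwidth and every underlying SDR method. To our knowledge, no superpolynomial separation of this kind between the Wasserstein and sliced Wasserstein distances was known. The upper bounds use standard arguments. The exponents $r-1$ and $r$ do not match, and we leave that gap open.

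The result may be unexpected, because the squared Wasserstein distance contains the squared difference of the means as a summand. The idea is to make the other summand cancel it exactly. We place atoms along many parallel wires, each in one of two random states. When two responses have different states on a wire, extra mass can cross that wire at no extra cost. Two independent responses differ on many wires with overwhelming probability, so mass can be moved from one side of the support to the other for free. The use of chains of atoms as conductors for quadratic transport comes from Andoni, Naor and Neiman (2018). The random switching of the wires and the exact cancellation are the new ingredients.

Section 2 sets up the model and the class of estimators. Section 3 constructs the two families of distributions, and Section 4 derives the lower bounds from them. Section 5 gives the upper bounds, and Section 6 discusses the scope of the results. The Supplementary Material at the end contains the proofs.

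## 2 Characterization of the Estimation Problem

### 2.1 The model class

For finite measures $\nu,\nu'$ on $\mathbb R^r$ of equal mass, let $\mathrm{OT}(\nu,\nu')$ be the infimum of $\int\|t-t'\|^2\,d\pi$ over their couplings $\pi$. For probability measures, the Wasserstein distance is $d_{\mathrm W}=\mathrm{OT}^{1/2}$. We write $[t]$ for the unit mass at $t$, $m(y)=\int t\,dy(t)$ for the mean of $y$, and $y^c$ for the translate of $y$ with mean zero. Expanding the square gives

$$d_{\mathrm W}^2(y,y')=\|m(y)-m(y')\|^2+d_{\mathrm W}^2(y^c,y'^c).\tag{1}$$

Let $\mathcal C_r$ be the set of probability measures on $[0,1]^r$, and let $\mathcal C_r^\infty$ consist of its members with infinitely differentiable densities. Let $\mathcal B_r\supseteq\mathcal C_r$ be the set of probability measures $y$ on $\mathbb R^r$ with $\int\|t\|^2dy(t)\le r$. For a matrix or an operator, $\|\cdot\|$ is the operator norm. We assume $p\ge2$ throughout.

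**Definition 1.** For $\Omega_Y\subseteq\mathcal B_r$ and $\delta>0$, the class $\mathcal P(\Omega_Y,\delta)$ consists of the laws of $(X,Y)$ such that

1. $X\sim N(0,I_p)$ and $Y\in\Omega_Y$ almost surely;
2. $Y\perp\!\!\!\perp X\mid\beta^{\mathsf T}X$ for some unit vector $\beta$;
3. $\|\mathrm{cov}\{X,m(Y)\}\|\ge\delta$.

Under the first two conditions, $(I_p-\beta\beta^{\mathsf T})X$ is independent of $Y$. Hence $\mathrm{span}(\beta)$ is the column space of $\mathrm{cov}\{X,m(Y)\}$, and it is the central subspace.

### 2.2 Metric estimators and their risk

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be an i.i.d. sample, and let $d$ be a metric on $\Omega_Y$.

**Definition 2.** A *metric estimator* is a unit vector $\hat\beta$ that is a measurable, possibly randomized, function of $X_1,\dots,X_n$ and the matrix $\{d(Y_i,Y_j)\}_{i,j\le n}$.

All the ensemble estimators of Zhang, Xue and Li (2024) are metric estimators when $\kappa$ is a function of $d$ and the tuning parameters are chosen from the predictors and the distances. So is the estimator of Ying and Yu (2022).

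We use the loss
$$\ell(\hat\beta,\beta)=\|\hat\beta\hat\beta^{\mathsf T}-\beta\beta^{\mathsf T}\|_{\mathrm F}^2=2-2(\hat\beta^{\mathsf T}\beta)^2 .$$
A uniformly random direction has risk $b_p=2(1-1/p)\ge1$, which serves as the benchmark. The minimax risk and the required sample size are
$$R_n(\Omega_Y,d,\delta)=\inf_{\hat\beta}\sup_{\mathcal P(\Omega_Y,\delta)}E\,\ell(\hat\beta,\beta),\qquad n^*(\Omega_Y,d,\delta)=\inf\{n:R_n(\Omega_Y,d,\delta)\le1/2\},$$
where $\hat\beta$ ranges over metric estimators.

## 3 Two Wasserstein Spaces and their Hidden Mean Shifts

This section constructs distributions $y_{u,z}$ indexed by a binary word $u$ and a label $z\in\{0,1\}$. The label determines the mean, but it has no effect on most distances. We write $H(u,u')$ for the Hamming distance and $e_1,e_2,\dots$ for the coordinate vectors.

### 3.1 Distributions on a cube

Fix integers $r\ge2$ and $w\ge1$, and put
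$$G=\{1,\dots,w\}^{r-1},\qquad L=w^{r-1},\qquad T=200rw .$$
Consider the graph with vertices $(2t,2g)\in\mathbb R\times\mathbb R^{r-1}$, for $t\in\{0,\dots,T\}$ and $g\in G$, and with two kinds of weighted edges.

- *Wire* $g$ consists of the $T$ edges joining $(2t-2,2g)$ to $(2t,2g)$. Each has weight $c_e=1$.
- The two *plates*, at $t=0$ and $t=T$, consist of the edges joining $(2t,2g)$ to $(2t,2g')$ with $\|g-g'\|=1$. Each has weight $c_e=w$.

The total weight $K$ of the plate edges satisfies $K\le2(r-1)wL\le TL/100$.

An edge $e$ with endpoints $a_e,b_e$ and midpoint $o_e$ carries one of the measures
$$\lambda_e^0=2[a_e]+2[b_e],\qquad \lambda_e^1=[a_e]+2[o_e]+[b_e].$$
These have the same mass and the same barycenter. Given $u\in\{0,1\}^G$ and $z\in\{0,1\}$, set $s_e=u_g$ on wire $g$ and $s_e=z$ on the plates. Define
$$\nu_{u,z}=\sum_e c_e\lambda_e^{s_e}+\eta_z,\qquad \eta_z=\frac14\sum_{g\in G}[(2Tz,2g)].\tag{2}$$
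Thus the label decides which plate holds the extra mass $\eta_z$. The next lemma computes the transport cost exactly.

**Lemma 1.** *If $z=z'$ or $H(u,u')\ge L/4$, then*
$$\mathrm{OT}(\nu_{u,z},\nu_{u',z'})=2T\,H(u,u')+2K|z-z'| .$$

The term $2K$ comes from the plates alone. After normalization it is smaller than the squared difference of the means, so by (1) a translation can remove it. Rescaling then gives the following family.

**Proposition 1.** *Let $r\ge2$ and $w\ge1$. There are distinct measures $y_{u,z}\in\mathcal C_r$, for $u\in\{0,1\}^G$ and $z\in\{0,1\}$, a vector $m_0$, and numbers $\alpha>0$ and $\theta\ge1/(6100rw)$ such that*

1. *$m(y_{u,z})=m_0+z\theta e_1$;*
2. *$d_{\mathrm W}^2(y_{u,z},y_{u',z'})=\alpha H(u,u')$ whenever $z=z'$ or $H(u,u')\ge L/4$;*
3. *the whole family has $d_{\mathrm W}$-diameter at most $22\theta$.*

By parts 1 and 3, the mean reveals the label without noise, and the shift is a fixed fraction of the diameter of the family.

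**Remark 1.** Nothing comparable exists when $r=1$. Suppose that $N$ pairs $(y_{u,0},y_{u,1})$ in $\mathcal C_1$ have mean difference $\theta$, and that distances between members of different pairs do not depend on the labels. By polarization, the $N$ differences of quantile functions are orthogonal in $L_2(0,1)$. Each has norm at most 1 and inner product $\theta$ with the constant function 1. Bessel's inequality gives $N\le\theta^{-2}$.

### 3.2 Distributions with bounded second moment

On an unbounded domain, small masses can be placed far apart. The size of the family then no longer restricts the shift.

**Proposition 2.** *Let $r\ge2$, let $M\ge2$ be a power of two, and let $\theta=(\sqrt2-1)^{1/2}/10$. There are a set $\mathcal U$ of $M$ words, a vector $m_0$, and measures $y_{u,z}\in\mathcal B_r$, for $u\in\mathcal U$ and $z\in\{0,1\}$, such that $m(y_{u,z})=m_0+z\theta e_1$ and*
$$d_{\mathrm W}(y_{u,z},y_{u',z'})=1/10\quad\text{for all }u\ne u'\text{ and all }z,z' .$$

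## 4 Lower Bounds for Fréchet Sufficient Dimension Reduction

Either family gives a regression model
$$X\sim N(0,I_p),\qquad Z=1\{\beta^{\mathsf T}X>0\},\qquad Y=y_{U,Z},\tag{3}$$
where $U$ is a uniformly distributed word, independent of $X$. Unless two of the sampled words are close, the distance matrix is a function of the words alone, and so it says nothing about $\beta$.

**Theorem 1.** *Let $r\ge2$, $0<\delta\le1/(16000r)$ and $w=\lfloor1/(16000r\delta)\rfloor$. For every $n$,*
$$R_n(\mathcal C_r,d_{\mathrm W},\delta)\ \ge\ b_p\left\{1-n^2\exp(-w^{r-1}/8)\right\}.\tag{4}$$
*The same lower bound holds for $R_n(\mathcal C_r^\infty,d_{\mathrm W},\delta/18)$.*

We have not optimized the constants. The second assertion shows that excluding atoms does not help. Its examples depend on $n$, and their densities are not uniformly bounded.

Without a bound on the support, the minimax risk can be found exactly.

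**Theorem 2.** *If $r\ge2$ and $0<\delta\le1/40$, then $R_n(\mathcal B_r,d_{\mathrm W},\delta)=b_p$ for every $n$.*

**Remark 2.** The obstacle in (4) is not a failure of identification. The family in Proposition 1 is finite. For large $\gamma$, the matrix of $\exp(-\gamma d_{\mathrm W}^2)$ on this family is strictly diagonally dominant, so the kernel is positive definite and universal there. The vectors $\mathrm{cov}\{X,\kappa(Y,y)\}$ lie in $\mathrm{span}(\beta)$, and they are not all zero because the functions $\kappa(\cdot,y)$ span the coordinates of $m$. The Fréchet OLS estimator of Zhang, Xue and Li (2024) is therefore Fisher consistent in model (3). Its root-$n$ convergence can take effect only after exponentially many observations.

**Remark 3.** Cross-validation may use more than the distances. Suppose that a rule with full access to the data selects one of $k\le p$ metric estimators. Then (4) holds for the selected estimator, with $2(1-k/p)$ in place of $b_p$.

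**Remark 4.** The same family limits two-sample testing. Consider any test based on the pairwise distances of a pooled sample of size $n$. Its rejection probability for $y_{U,0}$ against $y_{U,1}$ differs by at most $n^2e^{-L/8}$ from its rejection probability when both samples are drawn from $y_{U,0}$. Yet the mean of a single observation identifies its population.

## 5 Convergence Rates of Metric Estimators

We now show what can be attained. For a unit vector $\omega\in\mathbb R^r$, let $y_\omega$ be the image of $y$ under $t\mapsto\omega^{\mathsf T}t$. The sliced Wasserstein distance is defined by
$$d_{\mathrm{SW}}^2(y,y')=\int d_{\mathrm W}^2(y_\omega,y'_\omega)\,d\omega,$$
where $d\omega$ is the uniform probability measure on the sphere. It embeds isometrically in a Hilbert space (Kolouri, Zou and Rohde 2016), and it equals $d_{\mathrm W}$ when $r=1$.

**Theorem 3.** *Let $r\ge1$, $n\ge2$ and $0<\delta\le1$.*

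1. *$R_n(\mathcal B_r,d_{\mathrm{SW}},\delta)\le 32pr/\{(n-1)\delta^2\}$.*
2. *If $\Omega_Y\subseteq\mathcal B_r$ is a union of $N$ Borel sets of $d_{\mathrm W}$-diameter at most $\delta/8$, then $R_n(\Omega_Y,d_{\mathrm W},\delta)\le162prN/(n\delta^2)$.*
3. *For $r\ge2$ and $\Omega_Y=\mathcal C_r$, one can take $\log N\le C_r\delta^{-r}$, where $C_r$ depends only on $r$.*

The estimator in part 1 is a squared-distance version of that of Ying and Yu (2022). The estimator in part 2 is a form of sliced inverse regression, with Voronoi cells as slices. The entropy exponent $r$ in part 3 is known (Kloeckner 2012), and we include a short proof of the form we need. Theorems 1 and 3 combine as follows.

**Corollary 1.** *For each $r\ge2$ there are positive constants $c_r,C_r,\delta_r$ such that, for all $p\ge2$ and $0<\delta\le\delta_r$,*
$$\exp\big(c_r\delta^{-(r-1)}\big)\ \le\ n^*(\mathcal C_r,d_{\mathrm W},\delta)\ \le\ p\exp\big(C_r\delta^{-r}\big).$$

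The family used for (4) has $2^{L+1}$ members. For that response space, with $p$ and $r$ fixed, part 2 of Theorem 3 shows that $\log n^*$ has exact order $\delta^{-(r-1)}$.

## 6 Discussion

The Wasserstein and sliced Wasserstein distances coincide on the line, and they induce the same topology on $\mathcal C_r$. Nevertheless, from dimension two, one of them requires exponentially more data than the other for the same regression problem. No radial kernel can close this gap. To obtain polynomial guarantees over the classes studied here, an ensemble must use more than the Wasserstein distances among the observed responses.

There are simple ways to do so. One is to build the kernel from an embedding such as the sliced one, as Zhang, Li and Xue (2024) do. Our results give a statistical reason for that choice, in addition to positive definiteness. Another is to measure distances to artificial reference objects. Since
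$$d_{\mathrm W}^2(y,[a])-d_{\mathrm W}^2(y,[0])=\|a\|^2-2a^{\mathsf T}m(y),$$
distances to $r+1$ point masses recover the mean.

The lower bounds are worst-case statements about exact distances. They do not cover responses with uniformly bounded densities, or distances computed from a limited number of draws from each response. Those cases remain open, as does the exact exponent in Corollary 1.

## Supplementary Material

### S.1 Proof of Lemma 1

Write $\nu=\nu_{u,z}$ and $\nu'=\nu_{u',z'}$, with edge states $s_e$ and $s'_e$. Call an edge *open* if $s_e\ne s'_e$. The claimed cost equals $2\sum_{e\text{ open}}c_e$.

*Lower bound.* Define $f=0$ at the vertices and $f(o_e)=s_e-s'_e$ at the midpoints. The vertices and midpoints are distinct integer points, so their mutual squared distances are at least 1. Each midpoint has exactly one odd coordinate, so the squared distance between two midpoints is even, and hence at least 2. It follows that $f(t)-f(t')\le\|t-t'\|^2$ for all these points. Integrating against any coupling gives
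$$\mathrm{OT}(\nu,\nu')\ge\int f\,d(\nu-\nu')=\sum_e2c_e(s_e-s_e')^2=2\sum_{e\text{ open}}c_e .$$

*Upper bound.* Suppose that there are real numbers $J_e$, one for each open edge, with
$$|J_e|\le c_e,\qquad\sum_{e\text{ open}}J_e([b_e]-[a_e])=\eta_{z'}-\eta_z.\tag{5}$$
We regard $J_e$ as a flow from $a_e$ to $b_e$. For each open edge, transport the summand $c_e\lambda_e^{s_e}$ of $\nu$ as follows.

- If $s_e=1$, move mass $c_e-J_e$ from $o_e$ to $a_e$, and mass $c_e+J_e$ from $o_e$ to $b_e$.
- If $s_e=0$, move mass $c_e+J_e$ from $a_e$ to $o_e$, and mass $c_e-J_e$ from $b_e$ to $o_e$.

By (5), these amounts are nonnegative and available within the summand. In both cases the cost is $2c_e$, and the summand becomes $c_e\lambda_e^{s'_e}+J_e([b_e]-[a_e])$. Leave all other mass in place. By (5) the resulting measure is $\nu'$, and the total cost is $2\sum_{e\text{ open}}c_e$.

It remains to find $J$. If $z=z'$, take $J=0$. Otherwise, by symmetry, let $z=0$ and $z'=1$, and write $H=H(u,u')\ge L/4$. Put
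$$j_g=\frac{L}{4H}\,1\{u_g\ne u_g'\}\in[0,1],$$
and send flow $j_g$ along every edge of wire $g$, from $t=0$ toward $t=T$. Only open edges carry this flow. The part of the right side of (5) still to be produced is
$$\sum_{g\in G}h_g\big([(2T,2g)]-[(0,2g)]\big),\qquad h_g=\tfrac14-j_g .$$
The function $h$ sums to zero, and its values lie in an interval of length 1.

Let $h^{(k)}$ be the average of $h$ over the first $k$ coordinates of $g$, so that $h^{(0)}=h$ and $h^{(r-1)}=0$. The difference $h^{(k-1)}-h^{(k)}$ is bounded by 1 in absolute value, and it sums to zero on every line of $G$ in direction $k$. Its partial sums along these lines define a flow on the edges in direction $k$. This flow is bounded by $w$, and its net outflow at $g$ is $h_g^{(k-1)}-h_g^{(k)}$.

Different values of $k$ use different edges. Their sum is therefore a flow on the grid $G$, bounded by $w$, with net outflow $h$. All plate edges are open and have weight $w$. Using this flow on the plate $t=0$, and its negative on the plate $t=T$, gives (5). ∎

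### S.2 Proof of Proposition 1

Every $\nu_{u,z}$ has mass $S=4TL+4K+L/4$, and $4TL\le S\le5TL$. The barycenter of an edge measure does not depend on its state. Hence the mean of $\nu_{u,z}/S$ is a constant vector plus $z\Delta e_1$, where
$$\Delta=\frac{TL}{2S}\in\left[\frac1{10},\frac18\right].$$
Since $2K/S\le1/200$, the number $\tau=(\Delta^2-2K/S)^{1/2}$ is well defined, and $1/15\le\tau\le\Delta$.

Translate each $\nu_{u,0}/S$ by $(\Delta-\tau)e_1$, and leave each $\nu_{u,1}/S$ in place. The difference of means becomes $\tau e_1$. Distances between measures with the same label do not change. By (1), squared distances between measures with different labels change by $\tau^2-\Delta^2=-2K/S$. By Lemma 1, the squared distance is now $2TH(u,u')/S$ whenever $z=z'$ or $H(u,u')\ge L/4$.

All these measures are supported in $[0,2T+1]^r$. Let $y_{u,z}$ be their images under multiplication by $\varepsilon=1/(2T+1)$. Parts 1 and 2 hold with
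$$\alpha=\frac{2T\varepsilon^2}{S},\qquad\theta=\tau\varepsilon\ge\frac1{15(400rw+1)}\ge\frac1{6100rw}.$$
They also show that the measures are distinct.

For part 3, every distance covered by part 2 is at most $(\alpha L)^{1/2}\le\varepsilon/\sqrt2$. If $H(u,u')<L/4$, let $\bar u$ be the complement of $u$, so that $H(\bar u,u')>3L/4$. The triangle inequality through $y_{\bar u,z}$ gives $d_{\mathrm W}(y_{u,z},y_{u',z'})\le\sqrt2\,\varepsilon\le22\theta$. ∎

### S.3 Proof of Proposition 2

We use an elementary fact about well-separated clusters.

**Lemma S.1.** *Let $A_0,\dots,A_M$ be disjoint bounded Borel sets with $\mathrm{dist}(A_j,A_k)\ge\mathrm{diam}(A_j)$ for all $j\ne k$. Suppose that $\nu$ and $\nu'$ are concentrated on their union, and that $\nu(A_j)=\nu'(A_j)$ for all $j$. Then $\mathrm{OT}(\nu,\nu')=\sum_j\mathrm{OT}(\nu|_{A_j},\nu'|_{A_j})$.*

*Proof.* In any coupling, the mass leaving $A_j$ equals the mass entering it. Redirect the former to the destinations of the latter, for every $j$. Each redirected unit from $A_j$ now travels at most $\mathrm{diam}(A_j)$, which is no farther than before. So it suffices to consider couplings that keep mass within each $A_j$. ∎

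Identify the first two coordinates of $\mathbb R^r$ with $\mathbb C$. Let $\mathcal U\subset\{0,1\}^M$ be the Hadamard code, which has $M$ words at mutual Hamming distance $M/2$. For $j=1,\dots,M$, put
$$q_j=\frac{16^{-j}}{100M},\qquad\zeta_j=\exp\{\mathrm i\pi(2u_j+z)/4\},$$
and define
$$\mu_{u,z}=\Big(1-\sum_jq_j\Big)[0]+\sum_j\frac{q_j}2\Big([4^j(5+\zeta_j)]+[4^j(5-\zeta_j)]\Big).$$
These probability measures have a common mean, and their second moment is $26/100$.

Let $A_0=\{0\}$, and let $A_j$ be the closed disc with center $5\cdot4^j$ and radius $4^j$. For $k<j$,
$$\mathrm{dist}(A_j,A_k)\ge4\cdot4^j-6\cdot4^{j-1}>2\cdot4^j,$$
so Lemma S.1 applies. Within each disc, one of the two matchings is optimal. Thus
$$d_{\mathrm W}^2(\mu_{u,z},\mu_{u',z'})=\frac1{100M}\sum_{j=1}^M\Big(2-2\big|\mathrm{Re}(\zeta_j\overline{\zeta_j'})\big|\Big).$$

If $z=z'$ and $u\ne u'$, half the terms are 2 and the rest are 0, giving $1/100$. If $z\ne z'$, every term is $2-\sqrt2$, giving $1/100-\theta^2$. Let $y_{u,z}$ be the translate of $\mu_{u,z}$ by $z\theta e_1$. By (1), all squared distances with $u\ne u'$ become $1/100$. The second moments are at most $(\sqrt{0.26}+\theta)^2<1$. ∎

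### S.4 Proofs of Theorems 1 and 2

For either family, model (3) satisfies the first two conditions of Definition 1, and
$$\mathrm{cov}\{X,m(Y)\}=(2\pi)^{-1/2}\theta\,\beta e_1^{\mathsf T}.$$
Realize the models with $\beta=e_1,\dots,e_p$ on one probability space, using the same $X_i$, the same $U_i$ and the same randomization of the estimator.

Let $\mathcal E$ be an event, determined by $U_1,\dots,U_n$, on which the distance matrix does not depend on the labels. On $\mathcal E$, a metric estimator returns the same vector $\hat\beta$ in all $p$ models. Every unit vector satisfies
$$\frac1p\sum_{j=1}^p\ell(\hat\beta,e_j)=2-\frac2p=b_p.\tag{6}$$
Hence the largest of the $p$ risks is at least $b_pP(\mathcal E)$.

*Proof of (4).* Use Proposition 1. The models belong to $\mathcal P(\mathcal C_r,\delta)$, because $(2\pi)^{-1/2}\theta\ge1/(16000rw)\ge\delta$. Let $\mathcal E$ be the event that $H(U_i,U_j)\ge L/4$ for all $i\ne j$. Each $H(U_i,U_j)$ is binomial with parameters $L$ and $1/2$. Hoeffding's inequality and a union bound give $P(\mathcal E^c)\le n^2e^{-L/8}$, which proves (4).

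The same event proves Remark 4. For Remark 3, the loss of the selected estimator is at least $2-2\sum_{l\le k}(\hat\beta_l^{\mathsf T}\beta)^2$, and on $\mathcal E$ this averages to $2(1-k/p)$ over the $p$ models.

*Proof of Theorem 2.* Use Proposition 2, for which $(2\pi)^{-1/2}\theta>1/40$. Let $\mathcal E$ be the event that $U_1,\dots,U_n$ are distinct. Then $R_n\ge b_p(1-n^2/M)$, and we let $M\to\infty$. A uniformly random direction attains $b_p$.

*Proof of the second assertion of Theorem 1.* We smooth the responses, and add an independent component that masks the resulting small changes in the distances. Fix $n\ge2$; the case $n=1$ follows because $R_n$ is nonincreasing in $n$.

Take $Y$ from the proof of (4), and let $Y^\circ$ be its image under $t\mapsto\{t+(1,\dots,1)^{\mathsf T}\}/9$. Let $\phi_\sigma$ be a smooth probability density with mean zero, supported in the ball of radius $\sigma<1/9$. Then $Y^\circ*\phi_\sigma$ is supported in $[0,1/3]^r$, and it is within Wasserstein distance $\sigma$ of $Y^\circ$.

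Next choose $n$ small balls in $[2/3,1]^r$, separated by more than their diameters. Place a smooth bump of mass $1/n$ strictly inside each ball. For $\xi\in\mathbb R^n$ near zero, let $v_\xi$ be obtained by translating the $k$th bump by $\xi_ke_1$. Lemma S.1 gives $d_{\mathrm W}^2(v_\xi,v_{\xi'})=\|\xi-\xi'\|^2/n$.

Draw $\xi$ uniformly from a sufficiently small ball around zero, independently of $(X,U)$, and set
$$\tilde Y=\tfrac12\,Y^\circ*\phi_\sigma+\tfrac12\,v_\xi .$$
The law of $(X,\tilde Y)$ belongs to $\mathcal P(\mathcal C_r^\infty,\delta/18)$. Apply Lemma S.1 to the cubes $[0,1/3]^r$ and $[2/3,1]^r$. On the event $\mathcal E$ from the proof of (4),
$$d_{\mathrm W}^2(\tilde Y_i,\tilde Y_j)=\frac{\alpha}{162}H(U_i,U_j)+\epsilon_{ij}+\Xi_{ij},\qquad\Xi_{ij}=\frac{\|\xi^{(i)}-\xi^{(j)}\|^2}{2n}.$$
Here $\epsilon_{ij}$ does not depend on $\xi^{(1)},\dots,\xi^{(n)}$, and $|\epsilon_{ij}|\le C\sigma$ with $C$ depending only on $r$.

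The vector $\Xi=(\Xi_{ij})_{i<j}$ is an invertible linear function of the Gram matrix of the $n-1$ vectors $\xi^{(i)}-\xi^{(n)}\in\mathbb R^n$. These vectors have a joint density, so the law of their Gram matrix is absolutely continuous with respect to a nonsingular Wishart law. Hence $\Xi$ has a Lebesgue density. Translation is continuous in $L_1$, so
$$\psi(\sigma)=\sup_{\|\epsilon\|_\infty\le C\sigma}d_{\mathrm{TV}}(\Xi+\epsilon,\Xi)\longrightarrow0\quad\text{as }\sigma\to0 .$$

Condition on all $(X_i,U_i)$, with $\mathcal E$ occurring. The loss lies in $[0,2]$, so replacing the $\epsilon_{ij}$ by zero changes the conditional risk by at most $2\psi(\sigma)$. After this replacement the input of the estimator does not depend on $\beta$, and (6) applies. Therefore
$$R_n(\mathcal C_r^\infty,d_{\mathrm W},\delta/18)\ge b_pP(\mathcal E)-2\psi(\sigma).$$
Let $\sigma\to0$. ∎

### S.5 Proofs of Theorem 3 and Corollary 1

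Both estimators rest on the following perturbation bound.

**Lemma S.2.** *Assume conditions 1 and 2 of Definition 1. Let $\rho$ be a measurable map from $\Omega_Y$ to a separable Hilbert space, with $\|\rho\|\le a$. Define the operator $Bh=E\{X\langle\rho(Y),h\rangle\}$, and suppose that $B\neq0$. If $\hat\beta$ is a leading unit eigenvector of*
$$k^{-2}\sum_{i,j\le k}X_iX_j^{\mathsf T}\langle\rho(Y_i),\rho(Y_j)\rangle,$$
*then $E\,\ell(\hat\beta,\beta)\le8pa^2/(k\|B\|^2)$.*

*Proof.* Since $(I_p-\beta\beta^{\mathsf T})X$ is centered and independent of $Y$, the range of $B$ is $\mathrm{span}(\beta)$. The displayed matrix is $\hat B\hat B^*$, where $\hat B$ is the sample version of $B$. Put $\hat Q=I_p-\hat\beta\hat\beta^{\mathsf T}$. Then $\|\hat Q\hat B\|$ is the second singular value of $\hat B$, which is at most $\|\hat B-B\|$ because $B$ has rank one. Thus
$$\|\hat Q\beta\|\,\|B\|=\|\hat QB\|\le2\|\hat B-B\| .$$
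Finally, $\ell(\hat\beta,\beta)=2\|\hat Q\beta\|^2$ and $E\|\hat B-B\|_{\mathrm{HS}}^2\le pa^2/k$. ∎

Below, $v\in\mathbb R^r$ is a unit vector with $\|E\{X\,v^{\mathsf T}m(Y)\}\|\ge\delta$.

*Part 1.* Let $\rho_0(y)(\omega,s)$ be the $s$-quantile of $y_\omega$. This is an isometry from $(\mathcal B_r,d_{\mathrm{SW}})$ into $L_2(d\omega\times ds)$, and $\|\rho_0(y)\|^2=r^{-1}\int\|t\|^2dy(t)\le1$. The function $h(\omega,s)=r\,v^{\mathsf T}\omega$ satisfies $\|h\|^2=r$ and $\langle\rho_0(y),h\rangle=v^{\mathsf T}m(y)$.

Condition on $Y_n$ and put $\rho=\rho_0-\rho_0(Y_n)$. By polarization, the inner products $\langle\rho(Y_i),\rho(Y_j)\rangle$ are functions of the distances. Since $EX=0$, we have $\|Bh\|\ge\delta$, and so $\|B\|^2\ge\delta^2/r$. Apply Lemma S.2 with $a=2$ and $k=n-1$.

*Part 2.* We may take the $N$ sets to be disjoint. Let $k=\lfloor n/2\rfloor$. From $Y_1,\dots,Y_k$, select greedily a maximal collection of centers $y_1,\dots,y_{N'}$ with mutual distances greater than $\delta/8$. Then $N'\le N$. Let $j(y)$ be the smallest index of a center nearest to $y$, and put $\rho(y)=e_{j(y)}\in\mathbb R^{N'}$. Apply the estimator of Lemma S.2 to the next $k$ observations. This is a metric estimator.

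Let $\pi_0$ be the total probability of those of the $N$ sets that contain none of $Y_1,\dots,Y_k$. Since $x(1-x)^k\le1/k$ on $[0,1]$, we have $E\pi_0\le N/k$. By Markov's inequality, $\pi_0\le3\delta^2/(64r)$ except with probability at most $22rN/(k\delta^2)$.

Condition on $Y_1,\dots,Y_k$, and suppose that this bound on $\pi_0$ holds. A new response in an occupied set is within $\delta/4$ of a center, and all distances in $\mathcal B_r$ are at most $2\sqrt r$. By (1),
$$E\|m(Y)-m(y_{j(Y)})\|^2\le\delta^2/16+4r\pi_0\le\delta^2/4 .$$
Take $h=\{v^{\mathsf T}m(y_j)\}_{j\le N'}$, so that $\|h\|^2\le rN$. Every square-integrable scalar variable $V$ satisfies $\|E(XV)\|\le(EV^2)^{1/2}$. Therefore $\|Bh\|\ge\delta-\delta/2$, and $\|B\|^2\ge\delta^2/(4rN)$.

Lemma S.2 with $a=1$, together with $\ell\le2$, now bounds the risk by
$$\frac{32prN+44rN}{k\delta^2}\le\frac{162prN}{n\delta^2},$$
where we used $p\ge2$ and $k\ge n/3$.

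*Part 3.* There is a surjection $\Gamma:[0,1]\to[0,1]^r$ with $\|\Gamma(s)-\Gamma(t)\|\le A_r|s-t|^{1/r}$ for a constant $A_r$, namely the Peano curve (Milne 1980). Push $y\in\mathcal C_r$ forward by the Borel map $t\mapsto\min\Gamma^{-1}(t)$, and let $q$ be the quantile function of the result. Then $y$ is the image of Lebesgue measure on $(0,1)$ under $\Gamma\circ q$.

Divide $(0,1)$ into $M$ equal intervals. On each interval, replace $q$ by its infimum, rounded down to a multiple of $1/M$. The resulting function $\bar q$ satisfies $\int|q-\bar q|\le2/M$. It is nondecreasing, so there are at most $\binom{2M}{M}\le4^M$ possibilities for it. If $\bar y$ is the image of Lebesgue measure under $\Gamma\circ\bar q$, Jensen's inequality gives, for $r\ge2$,
$$d_{\mathrm W}^2(y,\bar y)\le A_r^2\int|q-\bar q|^{2/r}\le A_r^2(2/M)^{2/r}.$$
With $M=\lceil2(16A_r/\delta)^r\rceil$, at most $4^M$ balls of radius $\delta/16$ cover $\mathcal C_r$. ∎

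*Proof of Corollary 1.* Since $b_p\ge1$, inequality (4) gives $n^*\ge2^{-1/2}\exp(w^{r-1}/16)$, where $w\ge1/(32000r\delta)$. Parts 2 and 3 of Theorem 3 give $n^*\le\lceil324pr\delta^{-2}\exp(C_r\delta^{-r})\rceil$. Both assertions follow for small $\delta$ after adjusting the constants. ∎
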